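\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Hu}{\mathsf{H}}
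\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{Well-Posedness of Stochastic Differential Variational--Hemivariational Inequalities without the Smallness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniqueness results for differential variational--hemivariational inequalities rest on a smallness condition, which makes the equilibrium a Lipschitz function of the state. This paper removes the condition for stochastic systems in Hilbert spaces in which the equilibrium problem derives from an energy, the nonmonotone terms act through a compact trace, and the equilibrium enters the drift. The energy minimizer may then jump. We prove that, for almost every load, there is nevertheless exactly one energy-minimizing mild solution on the prescribed stochastic basis. Here ``almost every'' refers to an arbitrarily small Gaussian perturbation of finitely many components of the load, with any prescribed H\"older exponent below one. The statement fails for an open set of Lipschitz loads. The noise in the state equation may be degenerate or absent. The result follows from a theorem giving strong existence, pathwise uniqueness, and local Lipschitz dependence on the initial state under finite-dimensional noise, for an arbitrary strongly continuous semigroup. As an application, we solve a stochastic thermoelastic contact problem with arbitrarily steep slip weakening and normal softening. For a planar isotropic body with a traction boundary, finitely many random heat sources in any open subset give well-posedness for every load.
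\end{abstract}

\noindent\textbf{Keywords:} stochastic differential variational--hemivariational inequality; smallness condition; pathwise uniqueness; regularization by noise; thermoelastic contact.
\\

\noindent\textbf{Mathematics Subject Classification (2020):} 49J40, 60H15, 60H50, 47J20, 74M15.

\section{Introduction}

A differential variational inequality couples an evolving state $x$ with a variable $u$ that is in equilibrium at every instant \cite{PangStewart}. Stochastic versions were studied in \cite{ZGHL}, and versions with nonconvex energies in \cite{TCNZ,Migorski}, among many other works. Song, Zhang, and Huang \cite{SZH} recently combined the two features in a stochastic differential variational--hemivariational inequality (SDVHVI). When the equilibrium acts on the state through the drift, their system reads
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
 &dx(t)=[Ax(t)+f(t,\omega,x(t),u(t))]dt+g(t,\omega,x(t))dW(t),\qquad x(0)=x_0,\\
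 &u(t)\in K,\qquad \Psi_{t,\omega,x(t)}(u(t),v)\geq0\quad\forall v\in K,
\end{aligned}
\right.
\end{equation}
where
\begin{align}
\Psi_{t,\omega,x}(u,v)={}&\pair{\Phi(t,\omega,x,u)-\lambda(t,\omega)}{v-u}
 +\varphi(t,\omega,u,v)-\varphi(t,\omega,u,u)\notag\\
&+J^\circ(\gamma u;\gamma(v-u))+F(v)-F(u).\label{eq:Psi}
\end{align}
In their application, $x$ is a temperature, $u$ a displacement, and $\lambda$ a load. The bifunction $\varphi$ describes slip-dependent friction, and $J$ describes a nonmonotone contact law.

The existence and uniqueness theorem of \cite{SZH} requires the monotonicity constant of $\Phi$ to exceed the combined nonmonotonicity of $\varphi$ and $J$. This smallness, or dominance, condition is standard in the subject \cite{SofoneaMigorski}. It makes $u$ a Lipschitz function of $x$. It therefore excludes sudden slip, snap-through, and abrupt decohesion, which are among the main reasons for using nonconvex laws. We ask whether \eqref{eq:system} can be well posed without it.

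Two obstacles appear. First, the frozen inequality may have several solutions, so a selection rule is unavoidable. We use global minimization of the energy, as is customary in nonconvex quasistatic mechanics \cite{IonescuPaumier,MielkeRoubicek}, and speak of \emph{minimizing solutions}. Second, the minimizer is in general a discontinuous function of $x$. Even in one dimension, the coupled system can then have no minimizing solution, or more than one (Example~\ref{ex:scalar}). We show that this second obstacle is exceptional.

The underlying phenomenon is regularization by noise, which for bounded measurable drifts in $\R^d$ is due to Veretennikov \cite{Veretennikov}. Uniqueness for almost every frozen noise path was proved by Davie \cite{Davie} and extended to fractional Brownian paths by Catellier and Gubinelli \cite{CG}. For a Hurst index $\Hu>1/2$, the latter theorem requires a drift that is H\"older continuous of order above $1-1/(2\Hu)$. Galeati and Gubinelli \cite{GG} interpreted such results as statements about generic deterministic perturbations, and we adopt their viewpoint. For degenerate noise in $\R^d$, Leobacher and Sz\"olgyenyi \cite{LS} allow the drift to jump across a smooth hypersurface to which the noise is transversal. In Hilbert spaces, Da Prato, Flandoli, Priola, and R\"ockner \cite{DFPR} treat bounded measurable drifts for almost every initial state, with cylindrical noise and a trace condition on $A$. The recent works \cite{ABOS,ABGS} treat H\"older drifts and nondegenerate colored noise.

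These theorems do not apply to \eqref{eq:system}. Its drift is discontinuous and infinite-dimensional, its jump set need not be smooth, and its semigroup need not be smoothing. Moreover, we perturb only finitely many directions, which need not contain the drift, so Girsanov's theorem is unavailable. We use instead the convexity of the value function of the equilibrium problem.

Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
 \item If a finite-dimensional additive noise detects the jumps of the minimizer, then for every initial state there is exactly one minimizing solution. It depends on the initial state in a locally Lipschitz way, and it remains unique when almost any path of that noise is frozen (Theorem~\ref{thm:main}).
 \item With no smallness condition and no nondegeneracy of $g$, system \eqref{eq:system} has exactly one minimizing solution for almost every load (Theorem~\ref{thm:load}). The perturbation of the load can be arbitrarily small in $C^\vartheta$ for any $\vartheta<1$, and the statement is false in the Lipschitz class. The theorem includes deterministic systems.
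 \item For the thermoelastic model of \cite{SZH} with displacement-independent noise, we obtain well-posedness for almost every load with no restriction on the slopes of the contact laws (Theorem~\ref{thm:contact}). For a planar isotropic body, localized thermal noise gives well-posedness for every load (Theorem~\ref{thm:thermal}).
\end{enumerate}
In return, we assume more than \cite{SZH} in other respects. There must be an energy, the trace must be compact, the inhomogeneous data must be bounded, and $g$ must not depend on $u$.

The proof has three steps. We first bound the oscillation of the minimizer on an infinite-dimensional ball by a regularized Laplacian of the value function in the finitely many noise directions. Related finite-dimensional bounds for subdifferentials appear in \cite{AlbertiAmbrosio,CDM}. We then estimate this Laplacian along the state by an induction on scales. Each step uses the coefficient-freezing device of Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR}. Finally, we show that the distance between two solutions needs a definite amount of time to grow by a fixed factor. The idea of deriving uniqueness from an occupation estimate is familiar from Le Gall \cite{LeGall} and Champagnat and Jabin \cite{CJ}.

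Section~\ref{sec:prelim} contains auxiliary results, and Section~\ref{sec:model} gives the assumptions and the solution concept. The abstract theorems are proved in Section~\ref{sec:wp} and applied to thermoelastic contact in Section~\ref{sec:app}. Section~\ref{sec:concl} lists the questions that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The spaces $H_1,H_2,H_3$ are separable real Hilbert spaces, $Z$ is a Banach space, and $K\subset H_2$ is nonempty, closed, and convex. We omit subscripts on norms and write $\abs\cdot$ for the Euclidean norm. The symbol $J^\circ$ denotes the Clarke directional derivative.

We fix a stochastic basis $(\Omega,\F,\{\F_t\},\Pp)$ with the usual conditions, carrying an $H_3$-valued $Q$-Wiener process $W$. We write $\mathcal L_2^0$ for the Hilbert--Schmidt operators from $Q^{1/2}H_3$ to $H_1$. The operator $A$ generates a strongly continuous semigroup $S$ on $H_1$, and $M_T=\sup_{t\leq T}\norm{S(t)}\geq1$. The argument $\omega$ is usually suppressed.

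\subsection{Stochastic convolutions}

The next two lemmas are standard. They follow from the factorization method and localization \cite[Chapters~5 and~7]{DZ}; for \eqref{eq:stopped}, see \cite[Lemma~A.1]{BMS}.

\begin{lemma}\label{lem:maximal}
Let $q>2$, and let $G$ be a predictable $\mathcal L_2^0$-valued process with $\E\int_0^T\norm G^qdt<\infty$. Then $I_G(t)=\int_0^tS(t-s)G(s)dW(s)$ has a continuous version. If $G$ vanishes outside a deterministic interval of length $h\leq T$, then
\[
 \E\sup_{t\leq T}\norm{I_G(t)}^q\leq C(q,M_T)\,h^{q/2-1}\,\E\int_0^T\norm G^qdt .
\]
For every stopping time $\sigma$, almost surely for all $t$,
\begin{equation}\label{eq:stopped}
 I_{\one_{[0,\sigma]}G}(t)=S(t-t\wedge\sigma)I_G(t\wedge\sigma).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lipschitz}
Let $b(t,\omega,x)\in H_1$ and $G(t,\omega,x)\in\mathcal L_2^0$ be predictable and uniformly Lipschitz in $x$. Suppose that $G(\cdot,\cdot,0)$ is bounded and $\int_0^T\norm{b(t,0)}dt<\infty$ almost surely. For every continuous adapted process $y$, the equation
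\[
 x(t)=y(t)+\int_0^tS(t-s)b(s,x(s))ds+\int_0^tS(t-s)G(s,x(s))dW(s)
\]
has a unique continuous adapted solution. A continuous adapted process that satisfies the equation before a stopping time coincides with this solution before that time.
\end{lemma}

\subsection{Gaussian perturbations}\label{sec:gauss}

Let $\beta$ be a standard Brownian motion in $\R^N$ on a second basis $(\Omega',\F',\{\F'_t\},\Pp')$. The \emph{product basis} is $\Omega\times\Omega'$ with the measure $\hP=\Pp\otimes\Pp'$ and the usual augmentation $\{\widehat\F_t\}$ of $\{\F_t\otimes\F'_t\}$. Note that $\beta$ is also a Brownian motion for the usual augmentation $\{\mathcal G_t\}$ of the larger filtration $\{\F\otimes\F'_t\}$.

Let $\Hu\in[1/2,1)$, and let $\Sigma\in\mathcal L(\R^N,H_1)$ satisfy
\begin{equation}\label{eq:holder}
 \norm{S(h)\Sigma-\Sigma}\leq Ch^\theta\qquad(0\leq h\leq T)
\end{equation}
for some $\theta>0$. This holds, for example, if $\Sigma$ takes values in $D(A)$. Decreasing $\theta$, we assume that $\theta\leq1-\Hu$. For $0\leq s\leq t\leq T$, put
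\[
 \mathcal K(h)=\sqrt{2\Hu}\,h^{\Hu-1/2}S(h)\Sigma,\qquad
 \zeta_s(t)=\int_0^s\mathcal K(t-v)d\beta(v),\qquad \zeta(t)=\zeta_t(t).
\]
The kernel $\mathcal K$ is H\"older continuous. By Kolmogorov's criterion, the Gaussian field $\zeta_s(t)$ has a jointly continuous version, and the continuous adapted process
\[
 \zeta^*(s)=\max\{\norm{\zeta_v(t)}:0\leq v\leq s,\ v\leq t\leq T\}
\]
has moments of all orders.

Two cases will be used. If $\Hu=1/2$, adding $\zeta$ to a mild equation amounts to adding the noise $\Sigma\,d\beta$. If $S(h)\Sigma=\Sigma$ for all $h$, then $\zeta=\Sigma\beta^\Hu$, where
\[
 \beta^\Hu(t)=\sqrt{2\Hu}\int_0^t(t-v)^{\Hu-1/2}d\beta(v)
\]
is the Riemann--Liouville fractional Brownian motion. Its paths are H\"older continuous of every order below $\Hu$.

\subsection{Two elementary lemmas}

\begin{lemma}\label{lem:count}
Let $\sigma_0\leq\sigma_1\leq\cdots$ be stopping times, and let $E_j\in\F_{\sigma_{j+1}}$ satisfy $\Pp(E_j\mid\F_{\sigma_j})\leq\epsilon\leq1$. Then at least $l$ of the events $E_0,\dots,E_{k-1}$ occur with probability at most $2^k\epsilon^l$.
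\end{lemma}

\begin{proof}
By successive conditioning, any $\lceil l\rceil$ prescribed events occur together with probability at most $\epsilon^l$. There are at most $2^k$ such choices.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\gamma\in\mathcal L(H_2,Z)$ be compact, and let $V_1\subset H_2$ be a closed subspace. Suppose that no nonzero element of $V_1$ is orthogonal to all of $e_1,e_2,\ldots\in H_2$. Then for every $c\geq0$ there is $N$ such that
\[
 c\norm{\gamma v}^2\leq\tfrac12\norm v^2+N\sum_{j\leq N}\pair{e_j}{v}^2\qquad(v\in V_1).
\]
\end{lemma}

\begin{proof}
Otherwise the inequality fails for each $N$ at a unit vector $v_N\in V_1$. Then $\pair{e_j}{v_N}\to0$ for each $j$, so every weak cluster point of $(v_N)$ is zero. Hence $\gamma v_N\to0$, which contradicts $c\norm{\gamma v_N}^2>1/2$.
\end{proof}

\section{The SDVHVI and standing assumptions}\label{sec:model}

All constants in the following assumptions are independent of $(t,\omega)$.

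\begin{assumption}\label{ass:evolution}
The initial state $x_0$ belongs to $L^2(\Omega,\F_0;H_1)$. The coefficients $f(t,\omega,x,u)\in H_1$ and $g(t,\omega,x)\in\mathcal L_2^0$ are predictable in $(t,\omega)$. They are uniformly Lipschitz in $(x,u)\in H_1\times H_2$ and in $x\in H_1$, respectively. The processes $f(\cdot,\cdot,0,0)$ and $g(\cdot,\cdot,0)$ are bounded.
\end{assumption}

\begin{assumption}\label{ass:vhvi}
The operator $\gamma\in\mathcal L(H_2,Z)$ is compact, $J:Z\to\R$ is locally Lipschitz, and $F$ and $\varphi(t,\omega,u,\cdot)$ are real-valued and convex. There are $m_\Phi>0$ and $L_\Phi,c_\varphi,c_J\geq0$ such that
\begin{gather*}
 \pair{\Phi(x,u_1)-\Phi(x,u_2)}{u_1-u_2}\geq m_\Phi\norm{u_1-u_2}^2,\qquad
 \norm{\Phi(x_1,u)-\Phi(x_2,u)}\leq L_\Phi\norm{x_1-x_2},\\
 \varphi(u_1,v_2)-\varphi(u_1,v_1)+\varphi(u_2,v_1)-\varphi(u_2,v_2)
 \leq c_\varphi\norm{\gamma(u_1-u_2)}\norm{\gamma(v_1-v_2)},\\
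 J^\circ(z_1;z_2-z_1)+J^\circ(z_2;z_1-z_2)\leq c_J\norm{z_1-z_2}^2.
\end{gather*}
\end{assumption}

No relation between $m_\Phi$, $c_\varphi$, and $c_J$ is imposed. Suppose that $u_i$ solves the frozen inequality at $x_i$ for $i=1,2$. Adding $\Psi_{x_1}(u_1,u_2)\geq0$ and $\Psi_{x_2}(u_2,u_1)\geq0$ gives
\begin{equation}\label{eq:garding}
 m_\Phi\norm v^2\leq(c_\varphi+c_J)\norm{\gamma v}^2+L_\Phi\norm{x_1-x_2}\norm v,
 \qquad v=u_1-u_2.
\end{equation}
The role of the smallness condition in \cite{SZH} is to absorb the first term on the right.

\begin{assumption}\label{ass:energy}
There is an energy $\En:[0,T]\times\Omega\times H_1\times K\to\R$ that is predictable in $(t,\omega)$, continuous in $(x,v)$, weakly sequentially lower semicontinuous in $v$, and differentiable in $x$. For some $\ell\geq1$ and $u_0\in K$, it satisfies
\begin{gather}
 \limsup_{s\downarrow0}\frac{\En(x,u+s(v-u))-\En(x,u)}{s}\leq\Psi_x(u,v),\label{eq:potential}\\
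 \En(x,v)-\En(x,u_0)\geq\ell^{-1}\norm v^2-\ell(1+\norm x^2),\label{eq:coercive}\\
 \norm{\nabla_x\En(x_1,v_1)-\nabla_x\En(x_2,v_2)}\leq\ell(\norm{x_1-x_2}+\norm{v_1-v_2}).\label{eq:C11}
\end{gather}
\end{assumption}

We associate with $\En$ the objects
\[
 \U(x)=\argmin_{v\in K}\En(x,v),\qquad
 w(x)=\frac\ell2\norm x^2-\min_{v\in K}\En(x,v),\qquad
 p(x,u)=\ell x-\nabla_x\En(x,u),
\]
all of which also depend on $(t,\omega)$.

\begin{definition}\label{def:solution}
Let $z$ be a continuous adapted $H_1$-valued process with $z(0)=0$. A \emph{minimizing solution with forcing $z$} is a pair $(x,u)$, with $x$ continuous and adapted and $u$ predictable, such that $u(t)\in\U(t,\omega,x(t))$ almost everywhere and
\begin{equation}\label{eq:mild}
 x(t)=S(t)x_0+\int_0^tS(t-s)f(s,x(s),u(s))ds+\int_0^tS(t-s)g(s,x(s))dW(s)+z(t)
\end{equation}
almost surely for every $t\in[0,T]$. For $z=0$, we call it a minimizing solution of \eqref{eq:system}. Uniqueness means that $x$ is unique up to indistinguishability and $u$ is unique almost everywhere.
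\end{definition}

The last assumption says that the directions of $\Sigma$ detect the jumps of the minimizer. It is an infinite-dimensional counterpart of the non-parallelity condition of \cite{LS}. It is a hypothesis of Theorem~\ref{thm:main} only; in the other theorems it will be verified.

\begin{assumption}\label{ass:transversal}
The operator $\Sigma\in\mathcal L(\R^N,H_1)$ satisfies \eqref{eq:holder}. There is $\Lambda>0$ such that, whenever $u_i\in\U(x_i)$ for $i=1,2$,
\[
 \norm{u_1-u_2}\leq\Lambda\Bigl(\norm{x_1-x_2}
 +\bigl|\Sigma^*[\nabla_x\En(x_1,u_1)-\nabla_x\En(x_2,u_2)]\bigr|\Bigr).
\]
\end{assumption}

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass:energy}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
 \item The set $\U(x)$ is nonempty. Each $u\in\U(x)$ satisfies $\norm u\leq\ell(1+\norm x)$ and $\Psi_x(u,v)\geq0$ for all $v\in K$.
 \item The function $w$ is convex and continuous, and $p(x,u)\in\partial w(x)$ for $u\in\U(x)$. The graph of $\U$ is closed.
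 \item The function $w$ is predictable in $(t,\omega)$. For every predictable process $y$, there is a predictable process $u$ with $u\in\U(t,\omega,y)$ almost everywhere.
 \item If $\Psi_x(u,v)+\Psi_x(v,u)\leq0$ for all $u,v\in K$, then every solution of the frozen inequality belongs to $\U(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the direct method, \eqref{eq:coercive}, and \eqref{eq:potential}.

By \eqref{eq:C11}, each function $x\mapsto\frac\ell2\norm x^2-\En(x,v)$ is convex, with gradient $p(x,v)$. Their supremum $w$ is finite, convex, and lower semicontinuous, hence continuous. The gradient of a function attaining the supremum is a subgradient of $w$. Continuity of $\En$ and $w$ shows that the graph of $\U$ is closed. This proves (ii).

The minimum of $\En$ equals its infimum over a countable dense subset of $K$, so $w$ is predictable. Consequently $(t,\omega)\mapsto\U(t,\omega,y(t,\omega))$ has a product-measurable graph. The von Neumann--Aumann theorem \cite[Theorem~III.22]{CV} provides a selection that is measurable for the completed predictable sigma-algebra. A modification on a null set gives (iii).

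For (iv), let $u$ solve the frozen inequality, let $v\in K$, and set $v_s=v+s(u-v)$. Then $\Psi_x(v_s,u)\leq-\Psi_x(u,v_s)\leq0$. By \eqref{eq:potential}, the continuous function $s\mapsto\En(x,v_s)$ has a nonpositive upper right derivative on $[0,1)$. Hence $\En(x,u)\leq\En(x,v)$.
\end{proof}

By (i), minimizing solutions do solve the SDVHVI. By (iv) and \cite[Lemma~4.1]{SZH}, minimality is automatic when the smallness condition holds, and also in the limiting case where it holds with equality. In that case our theorems give uniqueness among all solutions.

\begin{example}[failure without the smallness condition]\label{ex:scalar}
Let all spaces be $\R$. Take $K=[-1,1]$, $A=0$, $x_0=0$, $\gamma=I$, $\varphi=F=0$, $\Phi(x,u)=u-x$, and $J(z)=-cz^2/2$ with $c\geq1$. For bounded $\lambda$, Assumptions~\ref{ass:vhvi} and~\ref{ass:energy} hold with
\[
 \En=\tfrac12(1-c)v^2-yv,\qquad y=x+\lambda(t).
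\]
For $y\neq0$, the only minimizer is $\operatorname{sgn}y$. For $y=0$ and $c>1$, the minimizers are $\pm1$.
\begin{enumerate}[label=(\alph*)]
 \item \emph{A selection is necessary.} Let $c=2$ and $f=g=0$. While $\abs y<1$, the frozen inequality has the three solutions $1$, $-1$, and $-y$. No small perturbation of $\lambda=0$ removes this nonuniqueness.
 \item \emph{Nonexistence for an open set of Lipschitz loads.} Let $c=2$, $f=-u$, and $g=0$. Suppose that $\abs{\lambda(0)}<T/2$ and that $\lambda$ has Lipschitz constant below $1/2$. Along a minimizing solution, $\abs y'\leq-1/2$ almost everywhere on $\{y\neq0\}$. Hence $y=0$ on $[2\abs{\lambda(0)},T]$. On this interval $u=\lambda'$ almost everywhere, which contradicts $\abs u=1$.
 \item \emph{Nonuniqueness.} Let $c\geq1$, $f=u$, and $g=0$. If $\lambda(0)=0$ and $\lambda$ has Lipschitz constant below $1$, then $(x,u)=\pm(t,1)$ are two minimizing solutions.
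 \item \emph{Equilibrium in the diffusion.} Let $c=2$ and $\lambda=0$, and replace the state equation by $dx=u\,dW$. A minimizing solution then solves Tanaka's equation. It cannot be adapted to the filtration of $W$ \cite[Example~5.3.5]{KS}, although the noise is nondegenerate.
\end{enumerate}
\end{example}

\section{Well-posedness of the coupled system}\label{sec:wp}

In Subsections~\ref{sec:frozen}--\ref{sec:coupled}, Assumptions~\ref{ass:evolution}, \ref{ass:energy}, and~\ref{ass:transversal} are in force. Constants $C$ depend only on $T$, $M_T$, $N$, $\Hu$, $\Sigma$, and the constants in these assumptions. Further dependence is shown by subscripts.

\subsection{Oscillation of the frozen minimizers}\label{sec:frozen}

Fix $(t,\omega)$, and let $\mathcal N$ be the standard Gaussian measure on $\R^N$. For $s,r>0$, define
\[
 P_s\psi(x)=\int_{\R^N}\psi(x+\sqrt s\,\Sigma a)\,\mathcal N(da),\qquad
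 \m_r(x)=1+\frac{P_{r^2}w(x)-w(x)}{r^2}.
\]
The integral defining $P_{r^2}w$ converges because $w$ grows at most quadratically. Jensen's inequality gives $\m_r\geq1$. The quantity $\m_r-1$ is a regularized Laplacian of $w$ along the range of $\Sigma$. The next result shows that it controls the minimizers in all directions of $H_1$.

\begin{proposition}\label{prop:osc}
If $\norm{x'-x}\leq r$, $u\in\U(x)$, and $u'\in\U(x')$, then
\begin{equation}\label{eq:osc}
 \norm{u'-u}+\norm{p(x',u')-p(x,u)}\leq Cr\,\m_r(x).
\end{equation}
\end{proposition}

\begin{proof}
By Assumption~\ref{ass:transversal} and \eqref{eq:C11}, there is $c\geq1$ such that
\begin{equation}\label{eq:obs}
 \norm{u_1-u_2}+\norm{p_1-p_2}\leq c\bigl(\norm{x_1-x_2}+\abs{\Sigma^*(p_1-p_2)}\bigr)
\end{equation}
whenever $u_i\in\U(x_i)$ and $p_i=p(x_i,u_i)$. Write $p=p(x,u)$, $p'=p(x',u')$, and $\Sigma^*(p'-p)=de$, where $d\geq0$ and $\abs e=1$. By \eqref{eq:obs}, it suffices to prove that $d\leq Cr\,\m_r(x)$.

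Put $x''=x+2cr\Sigma e$ and choose $u''\in\U(x'')$. Let $p''=p(x'',u'')$ and $d''=\abs{\Sigma^*(p''-p)}$. Monotonicity of $\partial w$ gives
\[
 0\leq\pair{p''-p'}{x''-x'}\leq2cr(d''-d)+r\norm{p''-p'}.
\]
By \eqref{eq:obs}, $\norm{p''-p'}\leq c(r+2cr\norm\Sigma+d+d'')$. Combining the two inequalities, we obtain
\begin{equation}\label{eq:dd}
 d\leq3d''+Cr.
\end{equation}

To estimate $d''$, consider the nonnegative convex function
\[
 \chi(a)=w(x+r\Sigma a)-w(x)-r\pair p{\Sigma a},\qquad a\in\R^N.
\]
It satisfies $\int\chi\,d\mathcal N=r^2(\m_r(x)-1)$. By convexity, $\chi(a)$ is at most the Lebesgue average of $\chi$ over the unit ball centered at $a$. The Gaussian density is bounded below on bounded sets, so $\chi(a)\leq Cr^2\m_r(x)$ for $\abs a\leq2c+1$. Since $r\Sigma^*(p''-p)\in\partial\chi(2ce)$ and $\chi\geq0$,
\[
 rd''\leq\max_{\abs{e'}=1}\chi(2ce+e')\leq Cr^2\m_r(x).
\]
Together with \eqref{eq:dd}, this proves the claim.
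\end{proof}

\begin{lemma}\label{lem:m}
For $r>0$ and $x,h\in H_1$ with $\norm h\leq r$,
\begin{gather}
 \m_r(x)\leq C\Bigl(1+\frac{1+\norm x}{r}\Bigr),\label{eq:crude}\\
 2\m_{\sqrt2r}=\m_r+P_{r^2}\m_r,\label{eq:doubling}\\
 \abs{\m_r(x+h)-\m_r(x)}\leq C\frac{\norm h}{r}
 \Bigl(\m_{\sqrt2r}(x)+\int(1+\norm{\Sigma a})\,\m_{r(1+\norm{\Sigma a})}(x)\,\mathcal N(da)\Bigr).\label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
For each $y\in H_1$, choose $u\in\U(y)$ and write $p(y)=p(y,u)$. By \eqref{eq:C11} and Proposition~\ref{prop:basic}(i), $\norm{p(y)-p(x)}\leq C(1+\norm x+\norm y)$. Convexity gives
\begin{equation}\label{eq:convex}
 0\leq w(y')-w(y)-\pair{p(y)}{y'-y}\leq\pair{p(y')-p(y)}{y'-y}.
\end{equation}
Taking $y=x$ and $y'=x+r\Sigma a$, and integrating in $a$, proves \eqref{eq:crude}. Identity \eqref{eq:doubling} follows from $P_{2r^2}-I=(P_{r^2}+I)(P_{r^2}-I)$.

By \eqref{eq:convex} and \eqref{eq:osc}, every $y$ satisfies $\abs{w(y+h)-w(y)-\pair{p(y)}h}\leq Cr\norm h\m_r(y)$. Let $y=x+r\Sigma a$ and $\rho=r(1+\norm{\Sigma a})$. Then \eqref{eq:osc} also gives $\norm{p(y)-p(x)}\leq C\rho\,\m_\rho(x)$. Hence
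\[
 \bigl|[w(y+h)-w(y)]-[w(x+h)-w(x)]\bigr|
 \leq C\norm h\bigl(r\m_r(y)+r\m_r(x)+\rho\,\m_\rho(x)\bigr).
\]
Integrating in $a$, dividing by $r^2$, and using \eqref{eq:doubling} gives \eqref{eq:shift}.
\end{proof}

\subsection{Occupation estimates}\label{sec:occupation}

Near a jump of the minimizer, $\m_r$ is of order $1/r$. We now show that its expectation along the state is nevertheless bounded uniformly in $r$. In the next lemma, $t$ is fixed and $\m_r=\m_r(t,\omega,\cdot)$ is a random function. The expectation refers to any probability space on which $\omega$ is defined.

\begin{lemma}\label{lem:scales}
Let $\alpha,R_0\in(0,1]$, and let $X$ be an $H_1$-valued random variable with $\E\norm X^2\leq c_1$. Suppose that for each $R\in(0,R_0]$ there is a random variable $X_R=Y_R+R\Sigma\xi_R$, where $\xi_R$ has law $\mathcal N$ and is independent of $(\omega,Y_R)$, such that
\[
 \E\norm{X-X_R}^q\leq c_qR^{(1+2\alpha)q}\qquad\text{for all }q\geq2.
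\]
Then $\sup_{r>0}\E\,\m_r(X)\leq CR_0^{-1-\alpha}$, where $C$ also depends on $\alpha$ and on the constants $c_1,c_q$.
\end{lemma}

\begin{proof}
Put $M(r)=\E\,\m_r(X)$ and $M^*(r)=\sup_{\rho\geq r}M(\rho)$. By \eqref{eq:crude},
\begin{equation}\label{eq:Mstar}
 1\leq M^*(r)\leq C(1+1/r).
\end{equation}
Fix $R\leq R_0$, and set $r=R^{1+\alpha}$ and $M_R(\rho)=\E\,\m_\rho(X_R)$.

We first compare $M_R$ with $M$. The event $E=\{\norm{X-X_R}>rR^{\alpha/2}\}$ has probability at most $c_qR^{q\alpha/2}$. Let $\rho\in\{r,\sqrt2r\}$. Outside $E$, we apply \eqref{eq:shift} at the point $X$. On $E$, we use \eqref{eq:crude} and the Cauchy--Schwarz inequality. For sufficiently large $q$, this gives
\begin{equation}\label{eq:compare}
 \abs{M_R(\rho)-M(\rho)}\leq CR^{\alpha/2}M^*(r)+Cr^{-1}R^{q\alpha/4}\leq CR^{\alpha/2}M^*(r).
\end{equation}

Next we compare $M_R$ at two consecutive scales. By independence, $M_R(\rho)=\E\,P_{R^2}\m_\rho(Y_R)$. Since $\m_r\geq0$, a pointwise comparison of Gaussian densities gives
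\[
 P_{R^2}\m_r\leq\kappa P_{R^2+r^2}\m_r,\qquad\kappa=(1+r^2/R^2)^{N/2}\leq1+CR^{2\alpha}.
\]
By \eqref{eq:doubling}, it follows that $M_R(r)\leq\kappa M_R(\sqrt2r)$. Combining this with \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:recursion}
 M(r)\leq M(\sqrt2r)+C_1r^{\alpha'}M^*(r)\qquad(0<r\leq R_0^{1+\alpha}),
\end{equation}
where $\alpha'=\alpha/(2+2\alpha)$.

Define $r_*$ by $C_1r_*^{\alpha'}(1-2^{-\alpha'/2})^{-1}=1/2$, and put $r_1=\min\{r_*,R_0^{1+\alpha}\}$. Let $r\leq\rho\leq r_1$. Apply \eqref{eq:recursion} at the scales $\rho,\sqrt2\rho,2\rho,\ldots$ until the scale exceeds $r_1$. Summing the geometric series gives $M(\rho)\leq M^*(r_1)+\frac12M^*(r)$. The same bound is trivial for $\rho>r_1$. Since $M^*(r)$ is finite, we conclude that $M^*(r)\leq2M^*(r_1)$ for all $r\leq r_1$. Now \eqref{eq:Mstar} completes the proof.
\end{proof}

To treat existence and uniqueness together, we allow a small error in the state at which the energy is minimized.

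\begin{definition}\label{def:admissible}
Let $n\geq1$, let $0<\eta\leq2n$, and let $\tau\leq T$ be a stopping time. Let $x$ be continuous and adapted, let $u$ be predictable with integrable paths, and suppose that \eqref{eq:mild} holds with $x_0=x(0)$. We call $(x,u)$ \emph{$(n,\eta)$-admissible up to $\tau$} if, on $\{t<\tau\}$, we have $\norm{x(t)}\leq n$ and, almost everywhere,
\[
 u(t)\in\U(t,\omega,y)\quad\text{for some }y\text{ with }\norm{y-x(t)}\leq\eta.
\]
On the product basis with $z=\zeta$, we also require that $\zeta^*(t)\leq n$ for $t<\tau$.
\end{definition}

\begin{proposition}\label{prop:occupation}
On the product basis with $z=\zeta$, let $(x,u)$ be $(n,\eta)$-admissible up to $\tau$. For all $r,h>0$, every stopping time $\sigma$, and every $B\in\widehat\F_\sigma$,
\begin{equation}\label{eq:occupation}
 \hE\Bigl[\one_B\int_{\sigma\wedge\tau}^{(\sigma+h)\wedge\tau}\m_r(t,x(t))dt\Bigr]\leq C_nh^{\theta/2}\,\hP(B).
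\end{equation}
\end{proposition}

\begin{proof}
Let $b(t)=\one_{\{t\leq\tau\}}f(t,x(t),u(t))$ and $\bar g(t,y)=g(t,\pi_ny)$, where $\pi_n$ is the projection onto the closed ball of radius $n$. Both are bounded by $C_n$ almost everywhere, and $\bar g$ is Lipschitz in $y$. Let $\bar x$ solve \eqref{eq:mild} with drift $b$ and diffusion coefficient $\bar g$. By Lemma~\ref{lem:lipschitz}, $\bar x=x$ on $[0,\tau)$.

Fix deterministic times $s<t$. Let $B\in\widehat\F_s$ be an event of positive probability on which $\norm{\bar x(s)}\leq n+1$ and $\zeta^*(s)\leq n+1$. We verify the hypotheses of Lemma~\ref{lem:scales} for $X=\bar x(t)$ under $\hP(\cdot\mid B)$. For $s\leq s'\leq v\leq t$, define the $\widehat\F_{s'}$-measurable variable
\[
 \widehat x_{s'}(v)=S(v-s')[\bar x(s')-\zeta(s')]+\zeta_{s'}(v).
\]
The mild equation gives
\[
 \bar x(v)-\widehat x_{s'}(v)=\int_{s'}^vS(v-v')b(v')dv'
 +\int_{s'}^vS(v-v')\bar g(v',\bar x(v'))dW(v')+\int_{s'}^v\mathcal K(v-v')d\beta(v').
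\]
All three integrands are bounded. By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:half}
 \norm{\bar x(v)-\widehat x_{s'}(v)}_{L^q}\leq C_{n,q}(v-s')^{1/2}.
\end{equation}
Taking $s'=s$ and $v=t$ shows that $\norm X_{L^2}\leq C_n$.

Let $R\leq R_0:=\min\{1,(t-s)^\Hu\}$, and put $s'=t-R^{1/\Hu}$. Define
\[
 Y_R=\widehat x_{s'}(t)+\int_{s'}^tS(t-v)\bar g(v,\widehat x_{s'}(v))dW(v),\qquad
 \xi_R=\frac{\sqrt{2\Hu}}R\int_{s'}^t(t-v)^{\Hu-1/2}d\beta(v).
\]
The variables $\omega$ and $Y_R$ and the event $B$ are $\mathcal G_{s'}$-measurable. The variable $\xi_R$ has law $\mathcal N$ and is independent of $\mathcal G_{s'}$. Furthermore,
\begin{align*}
 X-Y_R-R\Sigma\xi_R={}&\int_{s'}^tS(t-v)b(v)dv
 +\int_{s'}^tS(t-v)[\bar g(v,\bar x(v))-\bar g(v,\widehat x_{s'}(v))]dW(v)\\
 &+\sqrt{2\Hu}\int_{s'}^t(t-v)^{\Hu-1/2}[S(t-v)\Sigma-\Sigma]d\beta(v).
\end{align*}
By \eqref{eq:half} and \eqref{eq:holder}, its $L^q$ norm is at most
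\[
 C_{n,q}\bigl[(t-s')+(t-s')^{\Hu+\theta}\bigr]\leq C_{n,q}R^{1+\theta/\Hu},
\]
because $t-s'\leq1$ and $\Hu+\theta\leq1$. Lemma~\ref{lem:scales} with $\alpha=\theta/(2\Hu)$ yields
\begin{equation}\label{eq:onetime}
 \hE[\m_r(t,\bar x(t))\mid B]\leq C_n(t-s)^{-\Hu-\theta/2}\leq C_n(t-s)^{\theta/2-1}.
\end{equation}

Finally, let $\sigma$ and $B$ be as in the statement. We may assume that $B\subset\{\sigma<\tau\}$. Choose stopping times $\sigma_k\downarrow\sigma\wedge T$ with finitely many values in $[0,T]$, and put
\[
 B_k=B\cap\{\norm{\bar x(\sigma_k)}\leq n+1,\ \zeta^*(\sigma_k)\leq n+1\}.
\]
By continuity, $\one_{B_k}\to\one_B$. Apply \eqref{eq:onetime} to each event $B_k\cap\{\sigma_k=s\}$, integrate over $t\in(s,(s+h)\wedge T)$, and sum over $s$. Fatou's lemma gives \eqref{eq:occupation}.
\end{proof}

\subsection{Stability, existence, and uniqueness}\label{sec:coupled}

Let $(x,u)$ and $(x',u')$ be $(n,\eta)$-admissible up to $\tau$, on the same basis and with the same forcing $z$. Suppose that $\norm{x(0)-x'(0)}\leq\eta$. Set
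\[
 r_j=(4M_T)^j\eta,\qquad
 \tau_j=\tau\wedge\inf\{t:\norm{x(t)-x'(t)}\geq r_j\},\qquad
 a_j(t)=\m_{2r_{j+1}}(t,x(t)).
\]
For almost every $t<\tau_{j+1}$, both $u(t)$ and $u'(t)$ are minimizers at points within distance $2r_{j+1}$ of $x(t)$. Compare each of them with an element of $\U(t,\omega,x(t))$ by \eqref{eq:osc}. Since $a_j\geq1$, there is a constant $C_0$ such that
\begin{equation}\label{eq:drift}
 \norm{u(t)-u'(t)}+\norm{f(t,x(t),u(t))-f(t,x'(t),u'(t))}\leq C_0r_ja_j(t)
 \quad\text{for a.e. }t<\tau_{j+1}.
\end{equation}

Let $\D_k(x,\tau,\eta)$ be the event that there are indices $0\leq j_1<\cdots<j_k<3k$ and times $0=t_0\leq t_1\leq\cdots\leq t_k\leq\tau$ with
\[
 \int_{t_{i-1}}^{t_i}a_{j_i}(t)dt\geq\frac1{C_0}\qquad(i=1,\dots,k).
\]
For given indices, define stopping times by $\sigma_0=0$ and
\begin{equation}\label{eq:greedy}
 \sigma_i=\inf\Bigl\{t\in[\sigma_{i-1},\tau]:\int_{\sigma_{i-1}}^ta_{j_i}(s)ds\geq1/C_0\Bigr\},\qquad\inf\emptyset=\infty.
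\end{equation}
Suitable times $t_i$ exist if and only if $\sigma_k<\infty$. In particular, $\D_k$ is measurable. It is important that this event does not involve $x'$.

\begin{lemma}\label{lem:separation}
In this setting, let $\epsilon>0$ and $k\geq1$.
\begin{enumerate}[label=(\roman*)]
 \item On either basis and for any forcing, $\Pp(\tau_{3k}<\tau)\leq\Pp(\D_k(x,\tau,\eta))+C_\epsilon\epsilon^k$, where $\Pp$ stands for the measure of that basis.
 \item On the product basis with $z=\zeta$, $\hP(\D_k(x,\tau,\eta))\leq C_{n,\epsilon}\epsilon^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a small $h>0$. Put
\[
 G_j(t)=\one_{(\tau_j,\,\tau_{j+1}\wedge(\tau_j+h)]}(t)\,[g(t,x(t))-g(t,x'(t))],\qquad
 E_j=\{\norm{I_{G_j}(\tau_{j+1})}\geq r_j\}.
\]
Then $E_j\in\F_{\tau_{j+1}}$ and $\int_0^T\norm{G_j}^4dt\leq Chr_j^4$. Apply Lemma~\ref{lem:maximal} on $[0,T]$, with $q=4$, to $\one_BG_j$ for $B\in\F_{\tau_j}$. This gives $\Pp(E_j\mid\F_{\tau_j})\leq Ch$.

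Suppose that $\tau_{j+1}<\tau$ and $\tau_{j+1}-\tau_j\leq h$. By continuity, the distance between $x$ and $x'$ equals $r_j$ at time $\tau_j$ and $4M_Tr_j$ at time $\tau_{j+1}$. Subtract the two mild equations, so that $z$ cancels, and restart at $\tau_j$ using \eqref{eq:stopped}. By \eqref{eq:drift},
\[
 4M_Tr_j\leq M_Tr_j+M_TC_0r_j\int_{\tau_j}^{\tau_{j+1}}a_j(t)dt+\norm{I_{G_j}(\tau_{j+1})}.
\]
Hence, on $\{\tau_{3k}<\tau\}$, each $j<3k$ satisfies at least one of the alternatives
\[
 \tau_{j+1}-\tau_j>h,\qquad\int_{\tau_j}^{\tau_{j+1}}a_j(t)dt\geq\frac1{C_0},\qquad E_j\text{ occurs}.
\]
Let $k>T/h$. The first alternative holds for fewer than $k$ indices. If the second holds for $k$ indices $j_1<\cdots<j_k$, then $\D_k$ occurs, with $t_i=\tau_{j_i+1}$. By Lemma~\ref{lem:count}, the third holds for at least $k$ indices with probability at most $(8Ch)^k$. Choose $h$ so that $8Ch\leq\min\{\epsilon,1\}$. The finitely many remaining values of $k$ are absorbed in $C_\epsilon$.

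(ii) There are at most $8^k$ choices of indices. Fix one, and consider the times \eqref{eq:greedy}. Proposition~\ref{prop:occupation} and Markov's inequality give
\[
 \hP\bigl(\sigma_i\leq\sigma_{i-1}+h<\infty\mid\widehat\F_{\sigma_{i-1}}\bigr)\leq C_nh^{\theta/2}.
\]
If $\sigma_k<\infty$ and $k>2T/h$, then at least $k/2$ of the increments $\sigma_i-\sigma_{i-1}$ are at most $h$. For small $h$, Lemma~\ref{lem:count} therefore yields $\hP(\D_k)\leq16^k(C_nh^{\theta/2})^{k/2}$. Choosing $h$ small enough proves (ii).
\end{proof}

\begin{proposition}\label{prop:stability}
On the product basis with $z=\zeta$, let $(x,u)$ and $(x',u')$ be $(n,\eta)$-admissible up to $\tau$, with $\norm{x(0)-x'(0)}\leq\eta$. Then, for every $q\geq1$,
\[
 \hE\sup_{t<\tau}\norm{x(t)-x'(t)}^q\leq C_{n,q}\eta^q,\qquad
 \hE\int_0^\tau\norm{u(t)-u'(t)}dt\leq C_n\eta.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:separation}, $\hP(\tau_j<\tau)\leq C_{n,\epsilon}\epsilon^j$ for every $\epsilon>0$. The first expectation is at most
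\[
 r_0^q+\sum_{j\geq0}r_{j+1}^q\,\hP(\tau_j<\tau)\leq C_{n,q}\eta^q.
\]
For the second, split $[0,\tau)$ into $[0,\tau_1)$ and the intervals $[\tau_j,\tau_{j+1})$ with $j\geq1$. By \eqref{eq:drift} and \eqref{eq:occupation} with $h=T$, the expectation is at most $C_nr_0+C_n\sum_{j\geq1}r_j\hP(\tau_j<\tau)\leq C_n\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:evolution}, \ref{ass:energy}, and~\ref{ass:transversal} hold, and let $\Hu\in[1/2,1)$.
\begin{enumerate}[label=(\roman*)]
 \item On the product basis there is exactly one minimizing solution $(x,u)$ with forcing $\zeta$. It satisfies
 \[
  \hE\sup_{t\leq T}\norm{x(t)}^2+\hE\int_0^T\norm{u(t)}^2dt\leq C(1+\E\norm{x_0}^2),
 \]
 and $\U(t,\omega,x(t))$ is a singleton $dt\otimes\hP$-almost everywhere.
 \item Let $(x',u')$ be the solution with initial state $x_0'$. Let $\tau\leq T$ be the first time at which $\norm x$, $\norm{x'}$, or $\zeta^*$ is at least $n$, with $\tau=T$ if there is none. For every $q\geq1$,
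 \[
  \hE\sup_{t<\tau}\norm{x(t)-x'(t)}^q\leq C_{n,q}\E\norm{x_0-x_0'}^q,\qquad
  \hE\int_0^\tau\norm{u-u'}dt\leq C_n\E\norm{x_0-x_0'}.
 \]
 \item For $\Pp'$-almost every $\omega'$, the problem with the deterministic forcing $\zeta(\cdot,\omega')$ has exactly one minimizing solution on the original basis. It is the section of $(x,u)$ at $\omega'$, and it is square integrable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} Suppose first that $\norm{x_0}\leq c$ almost surely. For $k\geq1$, let $t_i=iT/k$. Starting from $x^k(0)=y^k(0)=x_0$, we construct $(x^k,u^k)$ successively on the intervals $(t_i,t_{i+1}]$. On such an interval, put
\[
 y^k(t)=S(t-t_i)[x^k(t_i)-\zeta(t_i)]+\zeta(t).
\]
Choose a predictable $u^k(t)\in\U(t,\omega,y^k(t))$ by Proposition~\ref{prop:basic}(iii). Then solve \eqref{eq:mild} for $x^k$, with this fixed $u^k$, by Lemma~\ref{lem:lipschitz}.

We have $\norm{u^k(t)}\leq C(1+\sup_{s\leq t}\norm{x^k(s)}+\zeta^*(T))$. Lemma~\ref{lem:maximal} and Gronwall's inequality give
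\begin{equation}\label{eq:moment}
 \hE\sup_{t\leq T}\norm{x^k(t)}^8\leq C(1+c^8).
\end{equation}
On $(t_i,t_{i+1}]$, the difference $x^k-y^k$ is the sum of the two convolutions in \eqref{eq:mild}, taken from $t_i$ to $t$. Applying Lemma~\ref{lem:maximal} on each of the $k$ intervals, we find
\[
 \hE\sup_{t\leq T}\norm{x^k(t)-y^k(t)}^8\leq C_ck^{-3}.
\]

Let $k'\geq k$ and $\eta=k^{-1/4}$. Let $\tau$ be the infimum of $T$ and of the times at which one of $\norm{x^k}$, $\norm{x^{k'}}$, $\zeta^*$ exceeds $n$, or one of $\norm{x^k-y^k}$, $\norm{x^{k'}-y^{k'}}$ exceeds $\eta$. Then $\hP(\tau<T)\leq C_c(n^{-8}+k^{-1})$, and both pairs are $(n,\eta)$-admissible up to $\tau$. By Proposition~\ref{prop:stability}, for every $\epsilon>0$,
\[
 \hP\Bigl(\sup_{t\leq T}\norm{x^k-x^{k'}}+\int_0^T\norm{u^k-u^{k'}}dt>\epsilon\Bigr)
 \leq C_c(n^{-8}+k^{-1})+C_n\epsilon^{-1}k^{-1/4}.
\]
Letting $k\to\infty$ and then $n\to\infty$ shows that the approximations are Cauchy in probability. By \eqref{eq:moment} and uniform integrability, $x^k\to x$ in $L^4(\hP;C([0,T];H_1))$ and $u^k\to u$ in $L^1(dt\otimes\hP;H_2)$. Since $f$ and $g$ are Lipschitz, the limit satisfies \eqref{eq:mild}. Along a subsequence, $(y^k,u^k)\to(x,u)$ almost everywhere. The graph of $\U$ is closed, so $u\in\U(t,\omega,x)$ almost everywhere.

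For general $x_0$, apply this construction under $\Pp(\cdot\mid i\leq\norm{x_0}<i+1)$ for each integer $i$ for which the event has positive probability, and paste the solutions together. Conditioning on an event of $\F_0$ preserves the assumptions and their constants. The bound in (i) follows from \eqref{eq:moment} and Proposition~\ref{prop:basic}(i).

\emph{Uniqueness and stability.} Two minimizing solutions are $(n,\eta)$-admissible up to the time $\tau$ in (ii), for every $\eta\leq2n$. If their initial states agree, let $\eta\to0$ in Proposition~\ref{prop:stability}, and then let $n\to\infty$. This proves uniqueness. For (ii), apply the same proposition conditionally on each event $\{\eta/2<\norm{x_0-x_0'}\leq\eta\}$, where $\eta=2^{1-i}n$ and $i\geq0$, and sum over $i$. On $\{x_0=x_0'\}$ the solutions agree, and on $\{\norm{x_0-x_0'}>2n\}$ we have $\tau=0$.

Let $T_n$ be the minimum of $T$ and the first time at which $\norm x$ or $\zeta^*$ is at least $n$. By \eqref{eq:osc}, the diameter of $\U(t,\omega,x(t))$ is at most $C\liminf_{i\to\infty}i^{-1}\m_{1/i}(t,x(t))$. By \eqref{eq:occupation} and Fatou's lemma, this quantity vanishes almost everywhere on $\{t<T_n\}$. Letting $n\to\infty$ completes the proof of (i).

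\emph{Frozen paths.} Choose versions of $x$ and $u$ that are predictable for $\{\F_t\otimes\F'_t\}$. Their sections at $\omega'$ are then $\{\F_t\}$-predictable. For fixed $t$ and almost every $\omega'$, the section of the stochastic integral in \eqref{eq:mild} is the stochastic integral of the section. Indeed, this is clear for simple integrands, and it extends by the It\^o isometry and Fubini's theorem. Using rational $t$ and continuity, we see that almost every section of $(x,u)$ is a square-integrable minimizing solution with forcing $\zeta(\cdot,\omega')$. Along it, $\U$ is a singleton $dt\otimes\Pp$-almost everywhere.

Put $\eta_k=(4M_T)^{-4k}$. By Lemma~\ref{lem:separation}(ii), $\sum_k\hP(\D_k(x,T_n,\eta_k))<\infty$. By Fubini's theorem, for almost every $\omega'$ the sections of these events satisfy
\begin{equation}\label{eq:good}
 \lim_{k\to\infty}\Pp\bigl(\D_k(x,T_n,\eta_k)_{\omega'}\bigr)=0\qquad\text{for every integer }n\geq1.
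\end{equation}
Fix an $\omega'$ with all these properties, and denote the sections again by $x$, $u$, and $T_n$. Let $(x',u')$ be any minimizing solution on the original basis with the same forcing and initial state. Put $\tau=T_n\wedge\inf\{t:\norm{x'(t)}\geq n\}$. Then $\D_k(x,\tau,\eta_k)\subset\D_k(x,T_n,\eta_k)$. Lemma~\ref{lem:separation}(i) and \eqref{eq:good} give
\[
 \Pp\Bigl(\sup_{t<\tau}\norm{x(t)-x'(t)}>(4M_T)^{-k}\Bigr)
 \leq\Pp\bigl(\D_k(x,T_n,\eta_k)\bigr)+C2^{-k}\longrightarrow0.
\]
Since $n$ is arbitrary, $x'=x$. The singleton property then gives $u'=u$.
\end{proof}

\subsection{Well-posedness for almost every load}

We return to system \eqref{eq:system}, with no extra noise in the state equation. Assumption~\ref{ass:transversal} is no longer imposed. When $\lambda$ is replaced by $\lambda+\widetilde\lambda$, the energy is understood to be $\En-\pair{\widetilde\lambda}{v}$.

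\begin{theorem}\label{thm:load}
Let Assumptions~\ref{ass:evolution}--\ref{ass:energy} hold, and let $e_1,e_2,\ldots$ have dense span in $H_2$. There is an integer $N$, depending only on $m_\Phi$, $c_\varphi$, $c_J$, $\gamma$, and $(e_j)$, with the following property. For every $\Hu\in[1/2,1)$, every $\epsilon>0$, and $\Pp'$-almost every $\omega'$, system \eqref{eq:system} with the load
\begin{equation}\label{eq:load}
 \lambda(t,\omega)+\epsilon\sum_{j=1}^N\beta_j^\Hu(t,\omega')e_j
\end{equation}
has exactly one minimizing solution on $(\Omega,\F,\{\F_t\},\Pp)$. This solution belongs to $L^2(\Omega;C([0,T];H_1))\times L^2([0,T]\times\Omega;H_2)$.
\end{theorem}

\begin{proof}
Take $N$ from Lemma~\ref{lem:compact}, with $V_1=H_2$ and $c=(c_\varphi+c_J)/m_\Phi$. We regard the perturbation of the load as part of the state. On $H_1\times\R^N$, use the semigroup $S\oplus I$, the coefficients $(f,0)$ and $(g,0)$, the initial state $(x_0,0)$, and
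\[
 \widetilde\Phi(x,a,u)=\Phi(x,u)-\sum_{j\leq N}a_je_j,\qquad
 \widetilde\En(x,a,v)=\En(x,v)-\sum_{j\leq N}a_j\pair{e_j}v,\qquad
 \Sigma a=(0,\epsilon a).
\]
Assumptions~\ref{ass:evolution}--\ref{ass:energy} remain valid, with larger $L_\Phi$ and $\ell$. The semigroup fixes the range of $\Sigma$. Hence \eqref{eq:holder} holds and $\zeta=(0,\epsilon\beta^\Hu)$.

Let $u_i$ minimize $\widetilde\En(x_i,a^{(i)},\cdot)$ for $i=1,2$, and put $v=u_1-u_2$. Inequality \eqref{eq:garding} for the enlarged system, Lemma~\ref{lem:compact}, and Young's inequality give
\[
 \norm v^2\leq C\Bigl(\norm{x_1-x_2}^2+\abs{a^{(1)}-a^{(2)}}^2+\sum_{j\leq N}\pair{e_j}v^2\Bigr).
\]
Since $\Sigma^*\nabla_{(x,a)}\widetilde\En(x,a,u)=-\epsilon(\pair{e_j}u)_{j\leq N}$, this is Assumption~\ref{ass:transversal}.

For the frozen forcing $\zeta(\cdot,\omega')$, the second component of any solution equals $\epsilon\beta^\Hu(\cdot,\omega')$. Minimizing solutions of the enlarged system therefore correspond exactly to minimizing solutions of \eqref{eq:system} with the load \eqref{eq:load}. Theorem~\ref{thm:main}(iii) completes the proof.
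\end{proof}

\begin{remark}\label{rem:sharp}
The exceptional set of paths may depend on the data, including $x_0$. Given $\vartheta<1$, take $\Hu>\vartheta$ and $\epsilon=1,\frac12,\frac13,\ldots$. Every load is then a limit of loads with a unique minimizing solution, through deterministic perturbations that tend to zero in $C^\vartheta([0,T];H_2)$. By Example~\ref{ex:scalar}(b), this is false for the Lipschitz norm. If $\Omega$ is a single point and $g=0$, the theorem concerns deterministic differential variational--hemivariational inequalities, and adaptedness imposes no restriction.
\end{remark}

\section{An application to stochastic thermoelastic contact}\label{sec:app}

\subsection{The model}

We use the model of \cite[Section~5]{SZH}, with a noise intensity that does not depend on the displacement. Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Its boundary is split into disjoint measurable parts $\Gamma_D$, $\Gamma_N$, and $\Gamma_C$, with $\abs{\Gamma_D}>0$. Normal and tangential components are denoted by $v_\nu$ and $v_\tau$. For a gap $0\leq g_c\in L^2(\Gamma_C)$, set
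\[
 H_1=L^2(D),\quad H_2=V=\{v\in H^1(D;\R^d):v=0\text{ on }\Gamma_D\},\quad
 K=\{v\in V:v_\nu\leq g_c\text{ on }\Gamma_C\}.
\]
The elasticity tensor $\mathbb C$ is bounded, symmetric, and uniformly positive definite, and $\varepsilon(v)$ is the linearized strain. By Korn's inequality, we may equip $V$ with the inner product $\pair uv=\int_D\mathbb C\varepsilon(u):\varepsilon(v)$.

The temperature obeys
\begin{equation}\label{eq:heat}
 dx=[\kappa\Delta x-\rho x+Bu+r_0(t)]dt+[\mathsf Cx+\sigma_0(t)]dW,\qquad x(0)=x_0\in L^2(\Omega,\F_0;H_1),
\end{equation}
with $\kappa>0$, $\rho\geq0$, and homogeneous mixed boundary conditions. Here $B\in\mathcal L(V,H_1)$ and $\mathsf C\in\mathcal L(H_1,\mathcal L_2^0)$. The displacement $u\in K$ satisfies, for all $v\in K$,
\begin{equation}\label{eq:contact}
 \pair{u-\lambda(t)}{v-u}-\int_D\alpha_Tx\diver(v-u)
 +\int_{\Gamma_C}[k(t,\abs{u_\tau})+q_0](\abs{v_\tau}-\abs{u_\tau})
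 +J_\nu^\circ(u_\nu;v_\nu-u_\nu)\geq0,
\end{equation}
where $\alpha_T\in L^\infty(D)$, $0\leq q_0\in L^\infty(\Gamma_C)$, and $J_\nu(y)=\int_{\Gamma_C}j_\nu(y)$ for $y\in L^2(\Gamma_C)$. The processes $r_0$, $\sigma_0$, and $\lambda$ are predictable and bounded.

The laws $k$ and $j_\nu$ may depend measurably on the boundary point. As in \cite{SZH}, the friction bound $k\geq0$ is predictable and $L_k$-Lipschitz in its last argument, with $k(t,0)\in L^2(\Gamma_C)$. The potential $j_\nu$ is locally Lipschitz, $j_\nu(0)\in L^1(\Gamma_C)$, and
\[
 \abs{\xi_1}\leq d_j(1+\abs{s_1}),\qquad
 (\xi_1-\xi_2)(s_1-s_2)\geq-m_j\abs{s_1-s_2}^2\qquad(\xi_i\in\partial j_\nu(s_i)).
\]
The result of \cite{SZH} requires $L_k$ and $m_j$ to be small relative to the elastic stiffness. We allow arbitrary $L_k$ and $m_j$, and assume only that, for some $c_j\geq0$,
\begin{equation}\label{eq:below}
 j_\nu(s)\geq-c_j(1+\abs s)\qquad(s\in\R).
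\end{equation}
In particular, every contact potential of this class that is bounded below is allowed, however steep its softening branch.

\subsection{Verification of the hypotheses}

Let $\gamma:V\to Z=L^2(\Gamma_C;\R^d)$ be the trace operator, which is compact. Define $J(y)=J_\nu(y\cdot\nu)$ and
\[
 \pair{\Phi(x,u)}v=\pair uv-\int_D\alpha_Tx\diver v,\qquad
 \varphi(u,v)=\int_{\Gamma_C}k(t,\abs{u_\tau})\abs{v_\tau},\qquad
 F(v)=\int_{\Gamma_C}q_0\abs{v_\tau}.
\]
Assumption~\ref{ass:evolution} is immediate. The estimates in \cite[Section~5.5]{SZH} give Assumption~\ref{ass:vhvi} with $m_\Phi=1$, $c_\varphi=L_k$, and $c_J=m_j$.

Slip-dependent friction derives from a nonconvex potential, as in the work of Ionescu and Paumier \cite{IonescuPaumier}. With $\mathcal P(t,s)=\int_0^sk(t,s')ds'$, put
\[
 \En(t,x,v)=\tfrac12\norm v^2-\int_D\alpha_Tx\diver v-\pair{\lambda(t)}v
 +\int_{\Gamma_C}\bigl[\mathcal P(t,\abs{v_\tau})+q_0\abs{v_\tau}+j_\nu(v_\nu)\bigr].
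\]
The boundary integral is a continuous function of $\gamma v\in Z$, so it is weakly sequentially continuous on $V$. Thus $\En$ has the required continuity and semicontinuity. Since $\mathcal P,q_0\geq0$, condition \eqref{eq:below} gives \eqref{eq:coercive} with $u_0=0$. The formula $\nabla_x\En(x,v)=-\alpha_T\diver v$ gives \eqref{eq:C11}.

Finally, for $s\in(0,1]$, the Lipschitz continuity of $k\geq0$ and the convexity of the norm give
\[
 \mathcal P(t,\abs{u_\tau+s(v_\tau-u_\tau)})-\mathcal P(t,\abs{u_\tau})
 \leq s\,k(t,\abs{u_\tau})(\abs{v_\tau}-\abs{u_\tau})+\tfrac12L_ks^2\abs{v_\tau-u_\tau}^2.
\]
Together with the convexity of $F$ and the definition of the Clarke derivative, this proves \eqref{eq:potential}. Hence Assumption~\ref{ass:energy} holds.

\begin{theorem}\label{thm:contact}
For arbitrary $L_k$ and $m_j$, there are body forces $b_1,\dots,b_N\in C_c^\infty(D;\R^d)$ with the following property. For every $\Hu\in[1/2,1)$, every $\epsilon>0$, and almost every path of $\beta^\Hu$, system \eqref{eq:heat}--\eqref{eq:contact} with the additional body force $\epsilon\sum_{j\leq N}\beta_j^\Hu(t)b_j$ has exactly one minimizing solution.
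\end{theorem}

\begin{proof}
Choose $b_j\in C_c^\infty(D;\R^d)$ with dense span in $L^2(D;\R^d)$, and define $e_j\in V$ by $\pair{e_j}v=\int_Db_j\cdot v$. Only $v=0$ is orthogonal to all $e_j$, so Theorem~\ref{thm:load} applies.
\end{proof}

\subsection{Localized thermal noise}

Thermal noise acts on the displacement only through $\diver v$, so it cannot detect volume-preserving jumps. In the plane, unique continuation excludes such jumps.

\begin{theorem}\label{thm:thermal}
Let $d=2$. Suppose that the material is homogeneous and isotropic, that $\alpha_T$ is a nonzero constant, and that $\Gamma_N$ contains a nonempty relatively open subset of $\partial D$. Let $D_*\subset D$ be any nonempty open set, and let $\psi_1,\psi_2,\ldots\in C_c^\infty(D_*)$ have dense span in $L^2(D_*)$.

For arbitrary $L_k$ and $m_j$, there is $N$ with the following property. Add the noise $\epsilon\sum_{j\leq N}\psi_j\,d\beta_j$ to \eqref{eq:heat}, where $\epsilon>0$ is arbitrary and $\beta$ is independent of the data. Then, for every bounded predictable load and every initial state, the system has exactly one minimizing solution, and all conclusions of Theorem~\ref{thm:main} hold.
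\end{theorem}

\begin{proof}
Let $V_0=\ker\gamma$ and $V_1=V_0^\perp$. Define $e_j\in V$ by $\pair{e_j}v=\int_D\alpha_T\psi_j\diver v$.

We first show that any $v\in V_1$ orthogonal to all $e_j$ vanishes. Since $C_c^\infty(D;\R^2)\subset V_0$, the field $v$ solves the homogeneous Lam\'e system in $D$. Hence $\diver v$ is harmonic. It vanishes on $D_*$, and therefore on $D$. By isotropy, the stress $\mathsf s=\mathbb C\varepsilon(v)$ is then symmetric and trace free.

Choose an open disc $O$ centered on $\partial D$ with $O\cap\partial D\subset\Gamma_N$. The restriction to $D$ of any field in $C_c^\infty(D\cup O;\R^2)$ belongs to $V_0$. Thus the extension of $\mathsf s$ by zero is divergence free, in the sense of distributions, on the connected open set $D\cup O$:
\[
 \partial_1\mathsf s_{11}+\partial_2\mathsf s_{12}=0,\qquad
 \partial_1\mathsf s_{12}-\partial_2\mathsf s_{11}=0.
\]
These are the Cauchy--Riemann equations for $\mathsf s_{11}-\mathrm i\,\mathsf s_{12}$, which is therefore holomorphic. It vanishes on the nonempty open set $O\setminus\overline D$. Hence $\mathsf s=0$, and so $v=0$.

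Take $N$ from Lemma~\ref{lem:compact} for this $V_1$ and $c=L_k+m_j$. Let $u_i\in\U(x_i)$ for $i=1,2$, and write $v=u_1-u_2=v^0+v^1$ with $v^0\in V_0$ and $v^1\in V_1$. The fields $u_i\pm v^0$ belong to $K$. When they are used as test functions in \eqref{eq:contact}, all boundary terms vanish. Subtracting the two resulting identities gives
\[
 \norm{v^0}^2=\int_D\alpha_T(x_1-x_2)\diver v^0,\qquad\text{so that}\qquad\norm{v^0}\leq C\norm{x_1-x_2}.
\]
Since $\gamma v=\gamma v^1$ and $\norm{v^1}\leq\norm v$, inequality \eqref{eq:garding} and Lemma~\ref{lem:compact} yield
\[
 \norm v^2\leq\tfrac12\norm v^2+N\sum_{j\leq N}\pair{e_j}{v-v^0}^2+C\norm{x_1-x_2}\norm v.
\]
Therefore $\norm v^2\leq C(\norm{x_1-x_2}^2+\sum_{j\leq N}\pair{e_j}v^2)$.

Put $\Sigma a=\epsilon\sum_{j\leq N}a_j\psi_j$. Then $\Sigma^*\nabla_x\En(x,u)=-\epsilon(\pair{e_j}u)_{j\leq N}$, and \eqref{eq:holder} holds because $\psi_j\in D(A)$. Assumption~\ref{ass:transversal} follows, and Theorem~\ref{thm:main} applies with $\Hu=1/2$.
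\end{proof}

\section{Conclusions}\label{sec:concl}

For SDVHVIs with an energy, a compact trace, and equilibrium feedback in the drift, the smallness condition is not needed for almost every load. Lipschitz continuity of the equilibrium is replaced by two estimates: the oscillation bound \eqref{eq:osc}, which comes from convexity of the value function, and the occupation bound \eqref{eq:occupation}, which needs only finitely many perturbed directions. Together they give a unique evolution even when the equilibrium jumps.

Three questions are not settled here. The first concerns equilibrium problems without an energy. The second is which equilibrium-dependent diffusion coefficients can be allowed, in view of Example~\ref{ex:scalar}(d). The third is whether a similar theory holds for hysteretic selection rules, which follow local minimizers.

\end{document}
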